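\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\gmle}{\Gamma_{\mathrm{MLE}}}
\newcommand{\gsm}{\Gamma_{\mathrm{SM}}}
\newcommand{\clad}{C_{\mathrm{lad}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
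\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\capa}{Cap}

\title{Fitting on a Finite Ladder:\\ How Many Noise Levels Does Annealed Score Matching Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On multimodal data, score matching can need exponentially more samples than maximum likelihood. \citet{qin} showed that annealing repairs this for mixtures of Gaussians with a shared covariance and means in a ball of radius $R$, whatever the number of components and their weights. Their loss comes from a tempering diffusion, so it uses a continuum of noise levels and also matches a derivative in the noise level. The original annealed loss of \citet{song19} has finitely many levels and no such derivative. We ask how many levels it needs for the same guarantee.

For every finite set of levels, we determine the worst-case overhead relative to maximum likelihood, up to polynomial prefactors and a constant factor in the exponent. For unit covariance and the best choice of $L$ levels in dimension $d$, the exponent is
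\[
\frac{d\log(1+R^2/d)}{L}+\min\{d,R^2\}^{1/3}\Big(\frac RL\Big)^{4/3}+\Big(\frac RL\Big)^{2}.
\]
The first term is governed by the capacity of the Gaussian channel, and the second by the maximal Gaussian perimeter of a convex set. When $R=\sqrt d$, polynomial overhead takes $\Theta(d/\log d)$ levels, although simulated tempering has a polynomial relaxation time with $\sqrt d$ levels. Adding a loss that classifies adjacent levels makes $\sqrt d$ levels sufficient for fitting too.
\end{abstract}

\section{Introduction}

Score matching \citep{hyv} fits the gradient of a log-density, and so never needs the normalizing constant. Its statistical efficiency is tied to the Poincar\'e constant of the data distribution, and can be exponentially poor when the modes are well separated \citep{koehler}. The standard remedy, due to \citet{song19}, is to add Gaussian noise at a finite \emph{ladder} of levels and to fit the score at all of them.

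\citet{qin} explained the benefit of annealing through a correspondence between samplers and losses. They analyzed a diffusion that moves in both position and noise level, and bounded its Poincar\'e constant for Gaussian mixtures with a shared covariance. For the associated estimator they deduced
\begin{equation}\label{eq:qr}
\|\gsm\|_{OP}\le \mathrm{poly}\cdot\|\gmle\|_{OP}^2,
\end{equation}
where $\gsm$ and $\gmle$ are the asymptotic covariances of score matching and maximum likelihood. The polynomial depends on neither the number of components nor their weights.

That loss differs from the one of Song and Ermon in two ways. It has a continuum of levels, and it contains a term for the derivative in the noise level. It is natural to ask what remains of \eqref{eq:qr} without these two features:
\begin{center}
\emph{How many noise levels does annealed score matching need for \eqref{eq:qr} to hold, and where should they be placed?}
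\end{center}
The correspondence with sampling suggests that the levels should be just close enough for adjacent distributions to overlap. For means of norm at most $R$, this takes $O(R)$ levels in any dimension. We show that this prediction is wrong in high dimension, and we find the correct answer. Our contributions are the following.

\begin{enumerate}[leftmargin=*]
\item {\bf The cost of every ladder.} We attach an explicit number $\Psi$ to each ladder, and show that its worst-case overhead is $e^{\Theta(\Psi)}$ up to polynomial factors (Theorem~\ref{t:main}). The lower bound holds for every weighting of the levels. Optimizing the ladder gives the exponent in the abstract (Corollary~\ref{c:best}). Up to logarithms, polynomial overhead takes the following number of levels.
\begin{center}
\begin{tabular}{lccc}
\toprule
Radius of the means & $R\le d^{1/2}$ & $d^{1/2}\le R\le d^{3/4}$ & $R\ge d^{3/4}$\\
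Levels necessary and sufficient & $R^2$ & $d$ & $R\,d^{1/4}$\\
\bottomrule
\end{tabular}
\end{center}
\item {\bf A Poincar\'e inequality for ladders.} The upper bound comes from an inequality that controls the variance of any function by the Dirichlet energies of its conditional expectations at finitely many levels (Theorem~\ref{t:poincare}). Its exponent is sharp up to a constant factor.
\item {\bf A provable benefit of coupling the levels.} Classifying adjacent levels is a discrete form of the derivative term of Qin and Risteski. For $R=\sqrt d$ and $\lceil\sqrt d\,\rceil$ levels, adding this loss reduces the worst-case overhead from $e^{\Theta(\sqrt d)}$ to a polynomial (Theorem~\ref{t:couple}).
\end{enumerate}

\subsection{Discussion and related work}

\paragraph{Efficiency of annealed score matching:}
With one level, our inequality is the Poincar\'e inequality for a Gaussian convolution of a compactly supported measure, where the worst-case constant is known to be $e^{\Theta(R^2)}$ \citep{bardet,ccn}. With a continuum of levels, \citet{chewi} proved that the diffusion-model loss is asymptotically efficient, with no derivative term. \citet{lutke} and \citet{dennehy} show that such continuum losses recover the weight of a two-component Gaussian mixture. The latter also observe experimentally that the schedule affects sensitivity to the weight. We know of no earlier determination of the worst-case efficiency between one level and a continuum.

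\paragraph{Counting noise levels:}
\citet{song20} use an overlap heuristic to recommend a geometric ladder with ratio $1+\Theta(d^{-1/2})$. The closest rigorous result is that of \citet{xun}, who show that a sampler with access to approximate scores must query $\widetilde\Omega(\sqrt d)$ levels. They use a random code whose structure is visible only in a narrow window of levels, and two of our constructions share this idea. Fluctuations of the Gaussian noise are what limit their bound to $\sqrt d$. Our criterion is different, and it lets us build an example in which these fluctuations cancel to first order. The window then has relative width of order $1/d$. \citet{dytso} bound the width of such windows for estimating the signal itself, whereas we need a bound for every function of the signal.

\paragraph{Techniques:}
Lemma~\ref{l:debruijn} is a standard identity in stochastic localization \citep{eldan}, and the dimension-free part of our upper bound is a routine use of it. The dimension-dependent part needs a smoothed form of the $O(d^{1/4})$ bound of \citet{ball} on the Gaussian perimeter of convex sets. The balance between a radial and a normal estimate in its proof follows \citet{nazarov}, as does the random polytope behind the matching example. Lemma~\ref{l:code} is a form of the freezing of the random energy model \citep{derrida}.

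\paragraph{Coupling the levels:}
Classification between adjacent distributions was used by \citet{rhodes}. \citet{ouyang} combine noise-level classification with score matching, prove asymptotic normality, and show that classifying two nearby levels tends to matching the derivative in the noise level. Our analysis of this loss is a decomposition argument in the style of \citet{ge}. What is new there is the exponential separation from score matching alone.

\section{Preliminaries}

Throughout, $d\ge2$ and $R\ge2$ are the dimension and radius of the model. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants.

\subsection{Mixtures and ladders}

\begin{assumption}\label{a:mix}
The data distribution is $p=\sum_{i=1}^K w_i\,\cN(\mu_i,I_d)$, with $w_i>0$ and $\|\mu_i\|\le R$. The number $K$ and the weights are arbitrary, and means may repeat.
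\end{assumption}

A shared covariance $\Sigma$ reduces to this case by whitening, provided the covariance of the added noise is a multiple of $\Sigma$. Adding $\cN(0,\beta I_d)$ noise to a sample and dividing by $\sqrt{1+\beta}$ gives a sample from
\[
p_t=\sum_i w_i\,\cN(t\mu_i/R,\,I_d),\qquad t=R/\sqrt{1+\beta}.
\]
We index levels by $t\in[0,R]$, so $p_R=p$ and $p_0=\cN(0,I_d)$. The rescaling only multiplies the score matching loss at each level by a constant.

Let $U$ equal $\mu_i/R$ with probability $w_i$, and let $Y_t=tU+Z_t\sim p_t$, where $Z_t$ is a standard Gaussian independent of the component. For $t'<t$, we obtain $Y_{t'}$ from $(t'/t)Y_t$ by adding fresh Gaussian noise. Thus $U\to Y_t\to Y_{t'}$ is a Markov chain. For smooth $f\in L^2(p)$, set
\[
f_t(y)=\E[f(Y_R)\mid Y_t=y],\qquad \cE_t(f)=\E\|\nabla f_t(Y_t)\|^2 .
\]
We write $\cL_t=\Delta+\langle\nabla\log p_t,\nabla\rangle$ for the Langevin generator of $p_t$.

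\begin{defn}[Ladder]
A ladder with $L$ levels is a sequence $\bs=(s_j)$ with $R=s_0>s_1>\dots>s_L=0$. Its gaps are $h_j=s_j-s_{j+1}$. The \emph{ladder Poincar\'e constant} $\clad(p,\bs)$ is the least number such that, for all smooth $f\in L^2(p)$,
\[
\Var_p(f)\le \clad(p,\bs)\sum_{j=0}^{L-1}\cE_{s_j}(f).
\]
\end{defn}

\subsection{Annealed score matching and asymptotic efficiency}

\begin{assumption}\label{a:param}
The weights and means of $p_\theta$ are smooth functions of $\theta$ near $\theta^*$, and $p_{\theta^*}=p$. The Fisher information $\gmle^{-1}$ of the unnoised data at $\theta^*$ is nonsingular. The parameter is scaled so that, at $\theta^*$ and for every direction $v$,
\[
\sum_i\Big(\frac{(\partial_vw_i)^2}{w_i}+w_i\|\partial_v\mu_i\|^2\Big)\le\|v\|^2 .
\]
\end{assumption}

The last condition fixes the units in \eqref{eq:qr}. It holds automatically for the parametrization by unknown means in \citet{qin}. Given weights $\lambda_j\ge0$, not all zero, the annealed loss is
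\[
\frac12\sum_{j=0}^{L-1}\lambda_j\,\E_{p_{s_j}}\|\nabla\log p_{s_j}-\nabla\log p_{\theta,s_j}\|^2 .
\]
By integration by parts, it equals $\E\, l_\theta$ plus a constant, where
\begin{equation}\label{eq:loss}
l_\theta=\sum_{j=0}^{L-1}\lambda_j\Big(\Delta\log p_{\theta,s_j}+\frac12\|\nabla\log p_{\theta,s_j}\|^2\Big)(Y_{s_j}).
\end{equation}
For each data point $Y_R$, the estimator may draw the noise once, average \eqref{eq:loss} over several draws, or integrate the noise out exactly. Our results hold in all three cases.

\begin{lemma}[\citealp{vdv}, Theorems 5.41 and 5.42]\label{l:clt}
Suppose that $l_\theta$ is $C^3$ in $\theta$ near $\theta^*$, with its first three derivatives dominated by a square-integrable random variable. Suppose also that $\E\nabla_\theta l_{\theta^*}=0$ and $H=\E\nabla^2_\theta l_{\theta^*}\succ0$. Then the empirical loss on $n$ samples has a consistent sequence of local minimizers $\hat\theta_n$, and
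\[
\sqrt n(\hat\theta_n-\theta^*)\xrightarrow{d}\cN(0,\gsm),\qquad \gsm=H^{-1}\Cov(\nabla_\theta l_{\theta^*})H^{-1}.
\]
\end{lemma}

Fix a direction $v$ and let $f=\partial_v\log p_{\theta^*}$. The added noise does not depend on $\theta$, so $\partial_v\log p_{\theta^*,t}=f_t$. Differentiating gives
\begin{equation}\label{eq:sandwich}
v^\top\gmle^{-1}v=\Var_p(f),\qquad v^\top Hv=\sum_j\lambda_j\cE_{s_j}(f),\qquad \partial_vl_{\theta^*}=\sum_j\lambda_j(\cL_{s_j}f_{s_j})(Y_{s_j}).
\end{equation}
Lemma~\ref{l:clt} applies under our assumptions. The derivatives of \eqref{eq:loss} grow at most polynomially in the $Y_{s_j}$, and $H\succ0$ because Gaussian convolution is injective.

\subsection{Gaussian estimates}

For $Z\sim\cN(0,I_d)$, we use the Poincar\'e inequality $\Var F(Z)\le\E\|\nabla F(Z)\|^2$ and the bounds of \citet{laurent}:
\begin{equation}\label{eq:lm}
\Pr\big(\|Z\|^2-d\ge2\sqrt{dz}+2z\big)\le e^{-z},\qquad \Pr\big(\|Z\|^2-d\le-2\sqrt{dz}\big)\le e^{-z}.
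\end{equation}
They imply $\Pr(\|Z\|>\sqrt d+\sqrt{2z})\le e^{-z}$ and $\Pr(|\|Z\|/\sqrt d-1|>z)\le2e^{-dz^2/4}$.

\section{The Statistical Cost of a Finite Ladder}

Define the cost of a gap $[s-h,s]$, and the cost of a ladder, by
\begin{equation}\label{eq:psi}
\Psi_d(s,h)=\frac{kh}{s}+k^{1/3}h^{4/3}+h^2\quad\text{with }k=\min\{d,s^2\},\qquad \Psi(\bs)=\max_{0\le j<L}\Psi_d(s_j,h_j).
\end{equation}

\begin{theorem}[Main, efficiency of a ladder]\label{t:main}
The following hold for every ladder $\bs$ with $L$ levels.
\begin{enumerate}
\item With $\lambda_j=1$ for all $j$, every family satisfying Assumptions~\ref{a:mix} and~\ref{a:param} has
\[
\|\gsm\|_{OP}\le L^2R^{C}e^{C\Psi(\bs)}\,\|\gmle\|_{OP}^2 .
\]
\item There is a one-parameter family satisfying the same assumptions such that, for every choice of the weights $\lambda_j$,
\[
1\le\gmle\le4\qquad\text{and}\qquad\gsm\ge cR^{-2}e^{c\Psi(\bs)} .
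\]
\end{enumerate}
\end{theorem}

We call the supremum of $\|\gsm\|_{OP}/\|\gmle\|_{OP}^2$ over these families the \emph{overhead} of the loss. Let $\capa(t)=\frac d2\log(1+t^2/d)$ be the capacity of the $d$-dimensional Gaussian channel with total power $t^2$, and let $k_R=\min\{d,R^2\}$.

\begin{corollary}[The best ladder]\label{c:best}
Over all ladders with $L$ levels,
\[
\inf_{\bs}\Psi(\bs)\asymp\frac{\capa(R)}{L}+k_R^{1/3}\Big(\frac RL\Big)^{4/3}+\Big(\frac RL\Big)^2 .
\]
This order is attained by spacing the levels equally in $\capa(t)/\capa(R)+t/R$. Consequently, with
\[
L^*=\frac{\capa(R)}{\log R}+\frac{R\,k_R^{1/4}}{(\log R)^{3/4}}+\frac{R}{(\log R)^{1/2}},
\]
$\lceil L^*\rceil$ levels suffice for overhead $R^C$. For $a\ge1$, overhead at most $R^a$ requires at least $cL^*/a$ levels.
\end{corollary}

The proof is in Appendix~\ref{app:tech}.

\begin{remark}
For $R=\sqrt d$ we have $L^*\asymp d/\log d$. A geometric ladder with ratio $1+\Theta(d^{-1/2})$ has a gap near $\beta=1$ with $s\asymp\sqrt d$ and $h\asymp1$. Its overhead is therefore $e^{\Omega(\sqrt d)}$.
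\end{remark}

\begin{remark}
Like \eqref{eq:qr}, Theorem~\ref{t:main} is asymptotic in the sample size and uniform over the mixture weights. The lower bound uses this uniformity: its parameter controls the size of a subpopulation whose probability can be exponentially small. The bound also concerns a fixed ladder. Drawing fresh levels from a density for each data point gives a continuum loss, to which it does not apply.
\end{remark}

As in \citet{qin}, the upper bound separates into a Poincar\'e inequality and a smoothness estimate. The former concerns all functions, so it does not depend on the parametrization.

\begin{theorem}[Ladder Poincar\'e inequality]\label{t:poincare}
For every ladder, with the supremum over distributions satisfying Assumption~\ref{a:mix},
\[
\frac{c\,e^{c\Psi(\bs)}}{LR^2}\le\sup_p\clad(p,\bs)\le R^Ce^{C\Psi(\bs)} .
\]
\end{theorem}

\begin{lemma}[Smoothness]\label{l:smooth}
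If $\|v\|=1$ and $f=\partial_v\log p_{\theta^*}$, then $\E f_t(Y_t)^2\le1$ and $\E(\cL_tf_t)(Y_t)^2\lesssim R^4$ for all $t\in[0,R]$.
\end{lemma}

Lemma~\ref{l:smooth} is proved in Appendix~\ref{app:tech}. The upper bound of Theorem~\ref{t:poincare} is proved in Section~\ref{s:upper}, and the lower bounds of both theorems in Section~\ref{s:lower}.

\begin{proof}[Proof of Theorem~\ref{t:main}, part 1]
By \eqref{eq:sandwich}, $H\succeq\gmle^{-1}/\clad$, so $\|H^{-1}\|_{OP}\le\clad\|\gmle\|_{OP}$. Lemma~\ref{l:smooth} and the triangle inequality give $\|\Cov(\nabla_\theta l_{\theta^*})\|_{OP}\lesssim L^2R^4$. Averaging over the noise can only decrease this covariance. Now apply Lemma~\ref{l:clt} and Theorem~\ref{t:poincare}.
\end{proof}

\section{Bounding the Ladder Poincar\'e Constant}\label{s:upper}

The scores at one level say little about the frequency of a feature that is perfectly recognizable at that level. They also say little if the feature has been erased. A gap is therefore costly if some feature can pass from the first state to the second inside it. We show that this is the only obstruction, and then bound how fast it can happen.

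For a function $g=g(U)$, write $\mmse_t(g)=\E\Var(g\mid Y_t)$.

\subsection{Reduction to the growth of estimation error}

\begin{lemma}[One gap]\label{l:gap}
Let $0\le s'<s\le R$ and $M\ge1$. Suppose that every function $g$ of $U$ satisfies
\begin{equation}\label{eq:gradual}
\mmse_{s'}(g)\le M\mmse_s(g)+\tfrac14\E g^2 .
\end{equation}
Then every smooth $f\in L^2(p)$ satisfies
\[
\Var f_s(Y_s)-\Var f_{s'}(Y_{s'})\le32M\big(\cE_s(f)+\cE_{s'}(f)\big).
\]
\end{lemma}

\begin{proof}
Norms in this proof are $L^2$ norms of random variables. Let $W=f_s(Y_s)-f_{s'}(Y_{s'})$. By the Markov property, $\E[W\mid Y_{s'}]=0$, and the difference of the variances is $\|W\|^2$. Put $g=\E[W\mid U]$, so that $\|g\|\le\|W\|$. The Gaussian Poincar\'e inequality, applied to each term of $W$ conditionally on $U$, gives
\[
\|W-g\|\le\delta:=\cE_s(f)^{1/2}+\cE_{s'}(f)^{1/2}.
\]
The variable $W$ is an estimator of $g$ based on $(Y_s,Y_{s'})$, and $\E[g\mid Y_s,Y_{s'}]=\E[g\mid Y_s]$. Hence $\mmse_s(g)\le\delta^2$.

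On the other hand, the map $V\mapsto V-\E[V\mid Y_{s'}]$ is a contraction that fixes $W$. Hence $\mmse_{s'}(g)^{1/2}\ge\|W\|-\delta$. Now \eqref{eq:gradual} gives $\|W\|-\delta\le\sqrt M\delta+\|W\|/2$, so $\|W\|\le4\sqrt M\delta$.
\end{proof}

\subsection{The rate at which noise erases information}

\begin{lemma}\label{l:debruijn}
For $t>0$, we have $\frac{d}{dt}\mmse_t(g)=-\frac2t\,\E\|\Cov(tU,g\mid Y_t)\|^2$.
\end{lemma}

\begin{proof}
Let $g_t(y)=\E[g\mid Y_t=y]$ and $q_t=g_tp_t$. Each density $\cN(tu,I_d)$ solves $t\,\partial_t\varrho=-\operatorname{div}(\nabla\varrho+y\varrho)$, and hence so do $p_t$ and $q_t$. Integrating by parts,
\[
t\frac d{dt}\int\frac{q_t^2}{p_t}=2\int\big\langle\nabla g_t,\ \nabla q_t+yq_t-g_t(\nabla p_t+yp_t)\big\rangle=2\int\|\nabla g_t\|^2p_t .
\]
Finally, $\mmse_t(g)=\E g^2-\int q_t^2/p_t$ and $\nabla g_t(y)=\Cov(tU,g\mid Y_t=y)$.
\end{proof}

By Cauchy--Schwarz, the expectation in Lemma~\ref{l:debruijn} is at most $t^2\mmse_t(g)$. The next estimate improves on this when the signal radius exceeds $\sqrt d$. It is the main step of the upper bound.

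\begin{lemma}[Posterior covariance]\label{l:key}
Let $X$ be finitely supported in the ball of radius $s$ in $\R^d$, and let $Y=X+Z$ with $Z$ an independent standard Gaussian. For $N\ge1$, put $\kappa=d+s(dN)^{1/4}+s\sqrt N$. There is an absolute constant $C_0$ such that every function $g$ of $X$ satisfies
\[
\E\|\Cov(X,g\mid Y)\|^2\le C_0\big(\kappa\,\E\Var(g\mid Y)+s^2e^{-N}\E g^2\big).
\]
\end{lemma}

The proof is in Appendix~\ref{app:key}. Roughly, atoms within distance $O(\sqrt d)$ of the true atom account for the term $d$. Distant atoms take over the posterior outside a nearly convex region. Their contribution is $s$ times the Gaussian perimeter of that region.

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:poincare}]
Fix a gap $[s',s]$, and let $h=s-s'$ and $\Psi=\Psi_d(s,h)$. We verify \eqref{eq:gradual} with $M\le R^Ce^{C\Psi}$.

First suppose that $d\ge s^2$ or $h>s/2$. Then $sh\le2\Psi$. Lemma~\ref{l:debruijn} and Cauchy--Schwarz give $-\frac d{dt}\mmse_t(g)\le2t\mmse_t(g)$. We may therefore take $M=e^{s^2-s'^2}\le e^{4\Psi}$.

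Otherwise $k=d$ and $s'\ge s/2$. Lemmas~\ref{l:debruijn} and~\ref{l:key} give, for $t\in[s',s]$,
\[
-\frac d{dt}\mmse_t(g)\le\frac{4C_0}{s}\big(\kappa\mmse_t(g)+s^2e^{-N}\E g^2\big).
\]
By Gr\"onwall's inequality,
\begin{equation}\label{eq:gronwall}
\mmse_{s'}(g)\le e^{4C_0\kappa h/s}\big(\mmse_s(g)+4C_0R^2e^{-N}\E g^2\big).
\end{equation}
The definition of $\Psi$ gives
\[
\frac{\kappa h}s=\frac{dh}s+hd^{1/4}N^{1/4}+hN^{1/2}\le\Psi+\Psi^{3/4}N^{1/4}+\Psi^{1/2}N^{1/2}.
\]
Take $N=C_1(\Psi+\log R)$, where $C_1$ is a large absolute constant. Then $4C_0\kappa h/s\le N/2$ and $4C_0R^2e^{-N/2}\le1/4$. Thus \eqref{eq:gronwall} implies \eqref{eq:gradual} with $M=e^{N/2}$.

Now sum Lemma~\ref{l:gap} over the gaps. Since $f_0$ is constant, the left sides add up to $\Var_p(f)$, and $\cE_0(f)=0$. Each remaining energy appears at most twice.
\end{proof}

\section{Subpopulations That Vanish Between Two Levels}\label{s:lower}

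Consider a finitely supported pair $(U,\one_A)$, where $\|U\|\le1$ and $A$ is an event of probability $w\in(0,1)$. Let $\pi_t=\Pr(A\mid Y_t)$ and
\[
\alpha(t)=\E[\pi_t\mid A]=\E\pi_t^2/w .
\]
This number measures how recognizable a member of $A$ is at level $t$. It is nondecreasing by Jensen's inequality, and $\alpha(0)=w$.

\begin{defn}[Jump]
The pair is a jump of size $N$ on $[s',s]$ if $\alpha(s')\le e^{-N}$ and $1-\alpha(s)\le e^{-N}$.
\end{defn}

\begin{prop}[Existence of jumps]\label{p:jump}
In every dimension $d\ge1$ and for all $0<h\le s$, there is a jump of size $c\Psi_d(s,h)-C$ on $[s-h,s]$.
\end{prop}

Appendix~\ref{app:jump} gives one construction for each term of \eqref{eq:psi}. Two points give $h^2$. A point surrounded by a random spherical code gives $k^{1/3}h^{4/3}$. In that example, the log-likelihood ratio of $A$ is nearly a function of $\|Y_t\|$, and fluctuations of this norm limit the size of the jump. Replacing the central point by a Gaussian cloud of the right variance cancels the first-order dependence on $\|Y_t\|$, and gives $kh/s$.

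A jump makes the Hessian of the loss small. This alone does not make the estimator inefficient, because the gradient of the loss may be equally small. We therefore let the parameter also have a slight effect on a feature that is visible at every level. The estimator is then driven by this much less informative feature.

\begin{proof}[Proof of the lower bounds in Theorems~\ref{t:main} and~\ref{t:poincare}]
Choose a gap $[s-h,s]$ attaining $\Psi(\bs)$. By \eqref{eq:psi}, $\Psi_{d-1}(s/2,h/2)\ge\Psi(\bs)/4$. Proposition~\ref{p:jump} gives a jump $(U',\one_A)$ in $\R^{d-1}$ on $[(s-h)/2,s/2]$, of size $N=c\Psi(\bs)-C$. Put $\varepsilon^2=4R^2e^{-N}$.

If $\varepsilon>1$, the family $\cN(\theta e_1,I_d)$ proves both bounds, since it has $\gsm\ge\gmle=1$ and $\clad\ge1/L$. So assume $\varepsilon\le1$. Then $w\le e^{-N}\le1/16$.

Let $\xi$ be an independent uniform sign, and let $U=(U'/2,\ \xi/R)$. This vector lies in the unit ball, and $(U,\one_A)$ is a jump of size $N$ on $[s-h,s]$. Let $p$ be the law of $Y_R$, with one component for each value of $(U,\one_A)$. Write $a=t/R$, and define
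\[
f^{(1)}_t=\frac{\pi_t-w}{\sqrt w},\qquad f^{(2)}_t(y)=\E[\xi\mid Y_t=y]=\tanh(ay_d).
\]
The first function does not depend on $y_d$. Its variance at level $R$ is $\alpha(R)-w\ge1/2$. We also have
\[
\nabla\pi_t=t\,\pi_t(1-\pi_t)\big(\E[U\mid A,Y_t]-\E[U\mid A^c,Y_t]\big).
\]
No level of the ladder lies in $(s-h,s)$. So, at every level $t=s_j$,
\begin{equation}\label{eq:hard}
\cE_t(f^{(1)})\le4t^2\,\E[\pi_t(1-\pi_t)^2\mid A]\le4t^2\min\{\alpha(t),1-\alpha(t)\}\le\varepsilon^2a^2 .
\end{equation}
It follows that $\clad\ge1/(2L\varepsilon^2)$, which is the lower bound in Theorem~\ref{t:poincare}.

For the second function, since $a\le1$,
\begin{equation}\label{eq:easy}
ca^2\le\cE_t(f^{(2)})=a^2\,\E\cosh^{-4}(a^2\xi+aZ_{t,d})\le a^2 .
\end{equation}
Let $g=\frac1{\sqrt2}\big((\one_A-w)/\sqrt w+\varepsilon\xi\big)$, and let $g_i$ be its value on component $i$. Keep the means fixed, and set $w_i(\theta)=w_i(1+\theta g_i)$ with $\theta^*=0$. Since $\E g=0$ and $\E g^2\le1$, these are probability weights with the scaling of Assumption~\ref{a:param}. The derivative of $\log p_{\theta,t}$ at $\theta^*$ is
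\[
f_t=(f_t^{(1)}+\varepsilon f_t^{(2)})/\sqrt2 .
\]
The Fisher information therefore lies in $[1/4,1]$.

Put $S=\sum_j\lambda_j(s_j/R)^2$. The gradients of $f_t^{(1)}$ and $f_t^{(2)}$ are orthogonal, so \eqref{eq:sandwich}, \eqref{eq:hard} and \eqref{eq:easy} give $H\le\varepsilon^2S$. Let $\psi=\partial_\theta l_{\theta^*}$, which has mean zero. Conditioning on each $Y_{s_j}$ and integrating by parts,
\[
\E[\xi\psi]=\sum_j\lambda_j\E_{p_{s_j}}\big[f^{(2)}_{s_j}\,\cL_{s_j}f_{s_j}\big]=-\frac{\varepsilon}{\sqrt2}\sum_j\lambda_j\cE_{s_j}(f^{(2)}).
\]
Averaging $\psi$ over the added noise does not change this expectation. By Cauchy--Schwarz and \eqref{eq:easy}, $\Var\psi\gtrsim\varepsilon^2S^2$. Therefore $\gsm=\Var\psi/H^2\gtrsim\varepsilon^{-2}$, as claimed.
\end{proof}

\section{Benefits of Coupling Adjacent Levels}

Simulated tempering on the ladder runs Langevin dynamics for $p_{s_j}$ at level $j\in\{0,\dots,L\}$, and proposes a Metropolis move to each adjacent level at unit rate. With equal stationary mass on the levels, its Dirichlet form at $F=(F_0,\dots,F_L)$ is $\cD(F)/(L+1)$, where
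\[
\cD(F)=\sum_{j=0}^L\int\|\nabla F_j\|^2p_{s_j}+\sum_{j=0}^{L-1}\int(F_j-F_{j+1})^2\min\{p_{s_j},p_{s_{j+1}}\}.
\]
The Hessian of annealed score matching contains only the first sum. We can recover the second, up to a factor of two, by adding to \eqref{eq:loss} the logistic loss
\begin{equation}\label{eq:clf}
-\sum_{j=0}^{L-1}\bigg[\log\frac{p_{\theta,s_j}}{p_{\theta,s_j}+p_{\theta,s_{j+1}}}(Y_{s_j})+\log\frac{p_{\theta,s_{j+1}}}{p_{\theta,s_j}+p_{\theta,s_{j+1}}}(Y_{s_{j+1}})\bigg].
\end{equation}

\begin{theorem}[Coupled levels]\label{t:couple}
Let $h=\max_jh_j$. Under Assumption~\ref{a:mix}, simulated tempering has Poincar\'e constant at most $CL^2e^{h^2/4}$. If Assumption~\ref{a:param} also holds, the estimator based on the sum of \eqref{eq:loss} and \eqref{eq:clf}, with $\lambda_j=1$, has an asymptotic covariance $\Gamma$ satisfying
\[
\|\Gamma\|_{OP}\le CL^4R^4e^{h^2/2}\,\|\gmle\|_{OP}^2 .
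\]
\end{theorem}

The proof is in Appendix~\ref{app:couple}.

\begin{remark}
Coupling the levels removes the first two terms of \eqref{eq:psi}, so $\lceil R\rceil$ equally spaced levels suffice in every dimension. For $d\ge R^2$, Corollary~\ref{c:best} shows that score matching alone has overhead at least $cR^{-2}e^{cR}$ with that many levels, however they are placed and weighted.
\end{remark}

\section{Conclusion}

We determined the worst-case statistical cost of running annealed score matching on a finite ladder, for the mixtures studied by \citet{qin}. In high dimension, matching scores alone can need almost quadratically more levels than tempering does. The part of the loss that corresponds to moves between levels accounts for the difference. The sharp constants in the exponents remain open, as does a finite-sample version of the tradeoff.

\appendix

\section{Posterior covariance: proof of Lemma~\ref{l:key}}\label{app:key}

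\subsection{A smoothed perimeter bound}

Let $\sigma(x)=1/(1+e^{-x})$, so that $\sigma'=\sigma(1-\sigma)$.

\begin{lemma}[Smoothed Gaussian perimeter]\label{l:perimeter}
Let $u:\R^d\to\R$ be smooth with bounded Hessian. Suppose that $\|\nabla u\|\le\Lambda$ and $\Delta u\ge-B$, where $\Lambda>0$ and $B\ge0$. For $N\ge1$ and $q=2\sqrt{dN}+2N$,
\[
\E\big[\sigma'(u(Z))\|\nabla u(Z)\|^2\big]\le(B+2\Lambda\sqrt q)\big(\E\sigma(u(Z))+e^{-N}\big).
\]
\end{lemma}

\begin{proof}
For $T>0$, define
\[
\varphi(x)=\int_{-\infty}^xe^{-(x-z)/T}\sigma'(z)\,dz,\qquad\Phi=T(\sigma-\varphi).
\]
Then $0\le\varphi\le\sigma$ and $0\le\Phi\le T\sigma$. Also $\varphi'=\sigma'-\varphi/T$ and $\Phi'=\varphi$. The chain rule gives
\[
\sigma'(u)\|\nabla u\|^2=\Delta[\Phi(u)]+\varphi(u)\Big(\frac{\|\nabla u\|^2}T-\Delta u\Big).
\]
The last term has expectation at most $(\Lambda^2/T+B)\E\sigma(u)$. By Gaussian integration by parts,
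\[
\E\Delta[\Phi(u)]=\E\big[\Phi(u)(\|Z\|^2-d)\big]\le Tq\,\E\sigma(u)+T\,\E(\|Z\|^2-d-q)_+ .
\]
By \eqref{eq:lm},
\[
\E(\|Z\|^2-d-q)_+\le\int_N^\infty\big(\sqrt{d/z}+2\big)e^{-z}\,dz\le qe^{-N}.
\]
Taking $T=\Lambda/\sqrt q$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{l:key}}

For any square-integrable random variable $V$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\|\Cov(X,V\mid Y)\|^2\le s^2\Var(V\mid Y).
\end{equation}
We may therefore assume $\kappa\le s^2$. Then $N\le s\sqrt N$, so $r=\sqrt d+\sqrt{2N}$ satisfies $r^2\le4\kappa$.

\paragraph{Truncating the noise:}
Let $E_r=\{\|Y-X\|\le r\}$ and $G=g\one_{E_r}$. The event $E_r$ is independent of $X$, so $\E(g-G)^2\le e^{-N}\E g^2$. By \eqref{eq:cs}, the contribution of $g-G$ to the covariance has mean square at most $s^2e^{-N}\E g^2$. Also,
\[
\E\Var(G\mid Y)\le2\E\Var(g\mid Y)+2e^{-N}\E g^2 .
\]
It therefore suffices to prove
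\begin{equation}\label{eq:goal}
\E\|\Cov(X,G\mid Y)\|^2\lesssim\kappa\big(\E\Var(G\mid Y)+e^{-N}\E g^2\big).
\end{equation}

\paragraph{Reducing to one atom:}
Define the following functions of $Y$:
\[
\nu=\Pr(E_r\mid Y),\qquad m=\E[X\mid Y],\qquad\bar m=\E[X\mid E_r,Y].
\]
Where $\nu=0$, the variable $G$ vanishes and we set $\bar m=m$. Since $\E[\one_{E_r}(X-\bar m)\mid Y]=0$,
\[
\Cov(X,G\mid Y)=\E\big[(G-\E[G\mid Y])\one_{E_r}(X-\bar m)\mid Y\big]+\E[G\mid Y](\bar m-m).
\]
The first term has squared norm at most $r^2\Var(G\mid Y)$. For the second, Cauchy--Schwarz gives $\E[G\mid Y]^2\le\nu\,\E[G^2\mid Y]$. This last inequality also bounds $\Var(G\mid Y)$ from below. Hence
\begin{align*}
\E\|\Cov(X,G\mid Y)\|^2&\le2r^2\,\E\Var(G\mid Y)+2\,\E\big[G^2\nu\|\bar m-m\|^2\big],\\
\E[G^2(1-\nu)]&\le\E\Var(G\mid Y).
\end{align*}
We will show that, for every atom $x$ of $X$,
\begin{equation}\label{eq:atom}
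\E\big[\one_{E_r}\nu\|\bar m-m\|^2\mid X=x\big]\lesssim\kappa\Big(\E\big[\one_{E_r}(1-\nu)\mid X=x\big]+e^{-N}\Big).
\end{equation}
Multiplying \eqref{eq:atom} by $g(x)^2$ and averaging over $x$ then gives \eqref{eq:goal}.

\paragraph{Separating the distant atoms:}
Fix $x$, and let $S$ be the closed ball of radius $2r$ about $x$. Let $\vartheta(y)=\Pr(X\notin S\mid Y=y)$. Write $m_{\rm in},\Sigma_{\rm in}$ for the posterior mean and covariance of $X$ given $X\in S$, and $m_{\rm out},\Sigma_{\rm out}$ for those given $X\notin S$. If there are no atoms outside $S$, all terms involving $\vartheta$ below are zero.

Suppose $\|y-x\|\le r$. The ball of radius $r$ about $y$ lies in $S$, so $\nu\le1-\vartheta$. The point $m_{\rm in}$ is a convex combination of $\bar m$ and another point of $S$, with weight $\nu/(1-\vartheta)\ge\nu$ on $\bar m$. Thus $\|\bar m-m_{\rm in}\|\le4r(1-\nu)$. Since $m-m_{\rm in}=\vartheta(m_{\rm out}-m_{\rm in})$, we obtain
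\begin{equation}\label{eq:split}
\nu\|\bar m-m\|^2\le32r^2(1-\nu)+2\vartheta(1-\vartheta)\|m_{\rm out}-m_{\rm in}\|^2 .
\end{equation}

Let $u=\log(\vartheta/(1-\vartheta))$, which is defined on all of $\R^d$. It is a difference of two log-partition functions, so
\[
\nabla u=m_{\rm out}-m_{\rm in},\qquad\nabla^2u=\Sigma_{\rm out}-\Sigma_{\rm in}.
\]
In particular, $\|\nabla u\|\le2s$ and $\Delta u\ge-\Tr\Sigma_{\rm in}\ge-4r^2$. Lemma~\ref{l:perimeter}, applied to $u(x+\cdot)$, gives
\[
\E\big[\vartheta(1-\vartheta)\|m_{\rm out}-m_{\rm in}\|^2\mid X=x\big]\le(4r^2+4s\sqrt q)\big(\E[\vartheta\mid X=x]+e^{-N}\big).
\]
Here $r^2+s\sqrt q\lesssim\kappa$. Moreover, $\E[\vartheta\mid X=x]\le\E[\one_{E_r}(1-\nu)\mid X=x]+e^{-N}$. Together with \eqref{eq:split}, this proves \eqref{eq:atom}. \qed

\section{Constructing jumps: proof of Proposition~\ref{p:jump}}\label{app:jump}

In this appendix, $n$ denotes a dimension and $\phi$ the standard Gaussian density. A jump keeps its size if we enlarge the interval or embed $U$ in a higher dimension. We may also multiply both endpoints by a factor greater than one, by dividing $U$ by that factor. Jumps of nonpositive size exist trivially.

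\subsection{Two lemmas}

Let $\nu_A,\nu_B$ be probability measures on the unit ball. Let $p_t^A,p_t^B$ be the densities of $tU+Z$ under them, and let $\Lambda_t=\log(p^A_t/p^B_t)$.

\begin{lemma}[Concentration gives a jump]\label{l:criterion}
Let $\nu_B$ be finitely supported and possibly random. Suppose there are deterministic $b_s,b_{s'}$ and $\gamma>0$ with $b_s-b_{s'}\ge4\gamma$, such that
\[
\Pr\big(|\Lambda_t(Y)-b_t|>\gamma\big)\le\delta\qquad\text{for }t\in\{s',s\},
\]
where $Y\sim p_t^A$ is independent of $\nu_B$. Then there is a jump on $[s',s]$ whose size $N$ satisfies $e^{-N}=3(\delta+e^{-\gamma})$.
\end{lemma}

\begin{proof}
Give $U$ the law $\nu_A$ on $A$ and the law $\nu_B$ on $A^c$. Choose $w$ so that $\log\frac{1-w}w=b:=(b_s+b_{s'})/2$. Then $\pi_t=\sigma(\Lambda_t-b)$. The hypothesis shows that $1-\alpha(s)+\alpha(s')$ has expectation at most $2(\delta+e^{-\gamma})$ over $\nu_B$. Fix a realization that meets this bound.

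The quantity $\alpha(t)=\int(p_t^A)^2/(p_t^A+e^bp_t^B)$ is $1$-Lipschitz in $p_t^A\in L^1$. Rounding $\nu_A$ to a sufficiently fine finite net of the ball therefore changes it arbitrarily little, and gives a finitely supported pair.
\end{proof}

\begin{lemma}[Random spherical code]\label{l:code}
Let $n^{-1/2}\le\rho\le1/40$. There is an integer $J=J(n,\rho)$ with the following property. Let $\xi_1,\dots,\xi_J$ be the first coordinates of independent uniform unit vectors in $\R^n$. For $\tau\ge n/4$, let $F=\tau^{-1}\log\sum_ie^{\tau\xi_i}$. Then
\[
\Pr(|F-\rho|>z)\le5e^{-n\rho z/4}\qquad\text{for }0<z\le\rho .
\]
\end{lemma}

\begin{proof}
The density of $\xi_1$ is proportional to $e^{-V}$ on $(-1,1)$, where $V(x)=-\frac{n-3}2\log(1-x^2)$ is convex. Let $Q(x)=\Pr(\xi_1\ge x)$ and $\chi=-Q'/Q$. Then
\[
\frac1{\chi(x)}=\int_0^{1-x}e^{V(x)-V(x+y)}\,dy .
\]
For $x\ge0$, convexity gives $\chi(x)\ge V'(x)\ge nx/2$. For $x\le2\rho$, restrict the integral to $y\le1/(n\rho)\le\rho$ and use $V'(3\rho)\le4n\rho$. This gives $\chi(x)\le4n\rho/(1-e^{-4})\le5n\rho$. Below $-1$ we have $\chi=0$.

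Take $J=\lceil1/Q(\rho)\rceil$, and put $x=\rho+z$. Since $\tau\ge10n\rho$,
\[
\E\min\{1,e^{\tau(\xi_1-x)}\}=\int_0^\infty\tau e^{-\tau y}Q(x-y)\,dy\le\frac{\tau\,Q(x)}{\tau-5n\rho}\le2Q(x).
\]
If $F>x$, then $\sum_i\min\{1,e^{\tau(\xi_i-x)}\}\ge1$. By Markov's inequality,
\[
\Pr(F>\rho+z)\le2JQ(\rho+z)\le\frac{4Q(\rho+z)}{Q(\rho)}\le4e^{-n\rho z/2}.
\]
For the other tail, $F\ge\max_i\xi_i$, so
\[
\Pr(F<\rho-z)\le e^{-JQ(\rho-z)}\le\frac{Q(\rho)}{Q(\rho-z)}\le\exp\Big(-\int_{\rho-z}^\rho\frac{nx}2\,dx\Big)\le e^{-n\rho z/4}.\qedhere
\]
\end{proof}

Let $\nu_B$ be uniform on these $J$ random unit vectors. For a fixed $y\ne0$, rotational invariance gives
\begin{equation}\label{eq:code}
\log\frac{p_t^B(y)}{\phi(y)}=-\log J-\frac{t^2}2+t\|y\|F,
\end{equation}
where $F$ has the law in Lemma~\ref{l:code} with $\tau=t\|y\|$.

\subsection{Three constructions}

\paragraph{Two points:}
Take $\nu_A=\delta_0$ and $\nu_B=\delta_{e_1}$. Then $Y$ is a standard Gaussian and $\Lambda_t(Y)=t^2/2-t\langle Y,e_1\rangle$. Apply Lemma~\ref{l:criterion} on $[s-h,s]$, with $b_t=t^2/2$, $\gamma=sh/8\ge h^2/8$ and $\delta=2e^{-h^2/128}$. This gives a jump of size $ch^2-C$.

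\paragraph{A point inside a code:}
Let $s\ge\sqrt n$ and $n^{-1/4}\le\rho\le1/40$, and set $h=\rho^3\sqrt n$. Take $\nu_A=\delta_0$, and let $\nu_B$ be the random code. With $\zeta=\|Y\|/\sqrt n$, equation \eqref{eq:code} gives
\[
\Lambda_t(Y)=b_t-t\sqrt n\,(\zeta F-\rho),\qquad b_t=\log J+t^2/2-t\rho\sqrt n .
\]
We have $b_s-b_{s-h}=h(s-h/2-\rho\sqrt n)\ge sh/2$. Put $\gamma=sh/8\ge n\rho^3/8$.

Fix $t\in\{s-h,s\}$. By \eqref{eq:lm}, $|\zeta-1|\le\rho^2/32$ except with probability $2e^{-cn\rho^4}$. On that event $t\|Y\|\ge n/4$. Conditionally on such a $Y$, Lemma~\ref{l:code} gives $|F-\rho|\le\rho^3/32$ except with probability $5e^{-cn\rho^4}$. When both bounds hold, $|\zeta F-\rho|\le\rho^3/8$, so $|\Lambda_t(Y)-b_t|\le\gamma$. Lemma~\ref{l:criterion} gives a jump of size $cn\rho^4-C$ on $[s-\rho^3\sqrt n,\,s]$.

\paragraph{A cloud inside a code:}
Fix $v=1/50$ and $\rho=v/\sqrt{1+v}$, and let $n\ge\rho^{-2}$. Let $0<\eta\le\eta_0$, where $\eta_0$ is a small absolute constant. We construct a jump of size $cn\eta-C$ on $[(1-\eta)\sqrt n,\sqrt n]$. We may assume $n\eta\ge16$.

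Let $\nu_B$ be the random code. First consider $\tilde\nu=\cN(0,(v/n)I_n)$ in place of $\nu_A$. At $t=x\sqrt n$, the corresponding density is $\tilde p_t=\cN(0,(1+vx^2)I_n)$. With $\zeta=\|Y\|/\sqrt n$, equation \eqref{eq:code} gives
\[
\log\frac{\tilde p_t(Y)}{p_t^B(Y)}=\log J+n\big[G(x,\zeta)-x\zeta(F-\rho)\big],
\]
where
\[
G(x,\zeta)=\frac{x^2}2-\rho x\zeta-\frac12\log(1+vx^2)+\frac{vx^2\zeta^2}{2(1+vx^2)} .
\]
At $x=1$, the typical value of $\zeta$ is $\zeta_1=\sqrt{1+v}$. Our choice of $\rho$ gives
\begin{equation}\label{eq:cancel}
\partial_\zeta G(1,\zeta_1)=-\rho+\frac v{\sqrt{1+v}}=0,\qquad\partial_xG(1,\zeta_1)=1-v .
\end{equation}

Fix $x\in\{1-\eta,1\}$, let $Y\sim\tilde p_t$, and let $c_1>0$ be a small absolute constant. Note that $|\sqrt{1+vx^2}-\zeta_1|\le\eta$. Apply \eqref{eq:lm}, and then Lemma~\ref{l:code} conditionally on $Y$. Except with probability $7e^{-cn\eta}$, we get
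\[
|\zeta-\zeta_1|\le c_1\sqrt\eta+\eta\qquad\text{and}\qquad|F-\rho|\le c_1\eta .
\]
The first bound ensures $t\|Y\|\ge n/4$, as the lemma requires. Set
\[
b_t=\log J+nG(1,\zeta_1)+n(1-v)(x-1).
\]
On the event above, Taylor's theorem and \eqref{eq:cancel} give
\begin{equation}\label{eq:taylor}
\Big|\log\frac{\tilde p_t(Y)}{p_t^B(Y)}-b_t\Big|\le Cn(\eta^2+c_1^2\eta+c_1\eta)\le\frac{n\eta}{16},
\end{equation}
once $c_1$ and $\eta_0$ are small enough.

Now let $\nu_A$ be $\tilde\nu$ conditioned on the unit ball. By Markov's inequality the ball has mass at least $1-v\ge1/2$, so $p_t^A\le2\tilde p_t$. Hence, for $Y\sim p_t^A$, the bound \eqref{eq:taylor} fails with probability at most $14e^{-cn\eta}$. The set where $p_t^A<e^{-n\eta/16}\tilde p_t$ has $p_t^A$-probability at most $e^{-n\eta/16}$. Off that set, $|\log(p_t^A/\tilde p_t)|\le n\eta/16$. Thus
\[
\Pr\big(|\Lambda_t(Y)-b_t|>n\eta/8\big)\le15e^{-cn\eta}.
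\]
The value of $b_t$ increases by $(1-v)n\eta\ge n\eta/2$ across the interval. Lemma~\ref{l:criterion} with $\gamma=n\eta/8$ gives the required jump.

\subsection{Proof of Proposition~\ref{p:jump}}

Write $\Psi=\Psi_d(s,h)$ and $k=\min\{d,s^2\}$. We may assume that $\Psi$ exceeds a large absolute constant. If $h^2$ is the largest term of $\Psi$, use two points.

Otherwise $h\le\sqrt k$, and so $\Psi\le3k$. Then $n=\lfloor k\rfloor$ is large, and satisfies $n\ge k/2$, $n\le d$ and $\sqrt n\le s$.

If $k^{1/3}h^{4/3}$ is the largest term, use a point inside a code with $\rho=\frac1{40}(h/\sqrt k)^{1/3}$. This is allowed because $n\rho^4\ge c\Psi\ge1$, and the resulting interval lies in $[s-h,s]$ because $\rho^3\sqrt n\le h$.

If $kh/s$ is the largest term, use a cloud inside a code with $\eta=\eta_0h/s$, and multiply the endpoints by $s/\sqrt n$. The resulting interval is $[s-\eta_0h,s]$, and $n\eta\ge c\Psi$. \qed

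\section{Smoothness and the best ladder}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{l:smooth}]
Put $x_i=t\mu_i/R$ and $b_i=(t/R)\partial_v\mu_i$. Let $\pi_i(y)$ be the posterior probability of component $i$ given $Y_t=y$. Then
\[
f_t=\sum_i\pi_iG_i,\qquad G_i(y)=\frac{\partial_vw_i}{w_i}+\langle b_i,y-x_i\rangle .
\]
By Assumption~\ref{a:param}, both $\E_{p_t}\sum_i\pi_iG_i^2$ and $\E_{p_t}\sum_i\pi_i\|b_i\|^2$ are at most one. Jensen's inequality gives $\E f_t^2\le1$.

Let $z_i=x_i-\sum_j\pi_jx_j$ and $\Sigma=\sum_i\pi_iz_iz_i^\top$. Then $\nabla\pi_i=\pi_iz_i$ and $\nabla^2\pi_i=\pi_i(z_iz_i^\top-\Sigma)$. Since $\|z_i\|\le2R$ and $\|\Sigma\|_F\le\Tr\Sigma\le R^2$,
\[
\|\nabla f_t\|+\|\nabla^2f_t\|_F\lesssim R^2\sum_i\pi_i(|G_i|+\|b_i\|).
\]
Finally, $-\nabla^2\log p_t=I_d-\Sigma\preceq I_d$. The integrated Bochner identity and Jensen's inequality give
\[
\E(\cL_tf_t)^2=\E\|\nabla^2f_t\|_F^2+\E\langle\nabla f_t,(I_d-\Sigma)\nabla f_t\rangle\lesssim R^4 .\qedhere
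\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:best}]
We have $\capa'(t)=td/(d+t^2)\asymp\min\{d,t^2\}/t$. This changes by at most a constant factor on $[s/2,s]$. Hence, for every gap,
\begin{equation}\label{eq:cap}
\frac{kh}s\lesssim\capa(s)-\capa(s-h)\lesssim\frac{kh}s+h^2 .
\end{equation}
For the first inequality, integrate over $[s-h/2,s]$. For the second, integrate over the gap if $h\le s/2$, and otherwise use $\capa(s)\le s^2/2\le2h^2$.

In any ladder, some gap has a capacity increment of at least $\capa(R)/L$. The gaps with $s_j\ge R/2$ cover $[R/2,R]$, so one of them has $h_j\ge R/(2L)$ and $k\ge k_R/4$. These two gaps give the lower bound on $\Psi(\bs)$.

In the stated ladder, every gap has $h_j\le2R/L$ and a capacity increment of at most $2\capa(R)/L$. With \eqref{eq:cap} and $k\le k_R$, this gives the matching upper bound.

For $L=\lceil L^*\rceil$, we get $\Psi(\bs)\lesssim\log R$ and $L\lesssim R^2$. Part 1 of Theorem~\ref{t:main} then gives overhead $R^C$. Conversely, by part 2, overhead at most $R^a$ forces $\Psi(\bs)\lesssim a\log R$. Solving for $L$ in each of the three terms gives $L\gtrsim L^*/a$.
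\end{proof}

\section{Coupled levels: proof of Theorem~\ref{t:couple}}\label{app:couple}

Fix an atom $u$ of $U$. Let $\phi_j$ be the density of $\cN(s_ju,I_d)$, and let $M_j(u)=\int F_j\phi_j$. By Cauchy--Schwarz,
\[
\int\min\{\phi_j,\phi_{j+1}\}\ge\frac12\Big(\int\sqrt{\phi_j\phi_{j+1}}\Big)^2\ge\frac12e^{-h^2/4}.
\]
Write $M_j-M_{j+1}=(M_j-F_j)+(F_j-F_{j+1})+(F_{j+1}-M_{j+1})$. Square this, integrate against $\min\{\phi_j,\phi_{j+1}\}$, and apply the Gaussian Poincar\'e inequality. We get
\[
(M_j-M_{j+1})^2\le6e^{h^2/4}\int\Big(\|\nabla F_j\|^2\phi_j+\|\nabla F_{j+1}\|^2\phi_{j+1}+(F_j-F_{j+1})^2\min\{\phi_j,\phi_{j+1}\}\Big).
\]
The average of $\min\{\phi_j,\phi_{j+1}\}$ over $u$ is at most $\min\{p_{s_j},p_{s_{j+1}}\}$. Therefore
\[
\sum_{j=0}^{L-1}\E\big(M_j(U)-M_{j+1}(U)\big)^2\le12e^{h^2/4}\cD(F).
\]
Since $s_L=0$, the number $M_L$ does not depend on $u$. Telescoping, and using the Gaussian Poincar\'e inequality once more, gives for every $j$
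\begin{equation}\label{eq:st}
\int(F_j-M_L)^2p_{s_j}\le\int\|\nabla F_j\|^2p_{s_j}+\E(M_j(U)-M_L)^2\le13Le^{h^2/4}\cD(F).
\end{equation}
Averaging over $j$ proves the claim about simulated tempering.

For the estimator, fix a unit vector $v$, let $f=\partial_v\log p_{\theta^*}$, and take $F_j=f_{s_j}$. The expectation of the $j$th term of \eqref{eq:clf} has zero gradient at $\theta^*$. Its second derivative in direction $v$ is
\[
T_j=\int(F_j-F_{j+1})^2\frac{p_{s_j}p_{s_{j+1}}}{p_{s_j}+p_{s_{j+1}}}\ge\frac12\int(F_j-F_{j+1})^2\min\{p_{s_j},p_{s_{j+1}}\}.
\]
Since $F_L=0$, the Hessian $H$ of the combined loss satisfies $v^\top Hv\ge\cD(F)/2$. By \eqref{eq:st} with $j=0$,
\[
\|H^{-1}\|_{OP}\le26Le^{h^2/4}\|\gmle\|_{OP}.
\]

The derivative in direction $v$ of the $j$th term of \eqref{eq:clf} is
\[
-\frac{p_{s_{j+1}}(F_j-F_{j+1})}{p_{s_j}+p_{s_{j+1}}}(Y_{s_j})+\frac{p_{s_j}(F_j-F_{j+1})}{p_{s_j}+p_{s_{j+1}}}(Y_{s_{j+1}}).
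\]
The second moments of its two parts add up to $T_j$. By Lemma~\ref{l:smooth}, $T_j\le2\int F_j^2p_{s_j}+2\int F_{j+1}^2p_{s_{j+1}}\le4$. The gradient of the combined loss therefore still has covariance of norm $O(L^2R^4)$. The derivatives of \eqref{eq:clf} grow at most polynomially, so Lemma~\ref{l:clt} applies and gives the stated bound. \qed

\end{document}
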